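\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\AVaR}{\mathrm{AVaR}}

\begin{document}

\title[Estimating dynamically hedged risk]{Estimating the dynamically hedged risk of bounded losses with a sample size linear in the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a law--invariant convex risk measure, and consider a market driven by $T$ i.i.d.\ innovations of unknown law. A $d$-dimensional portfolio is rebalanced in every period under compact convex constraints, and the terminal loss is convex in the portfolio and lies in $[0,1]$. Payoffs, constraints and strategies may depend on the entire past and need only be measurable in it. We estimate the minimal risk from $N$ observed innovations by resampling them without replacement, and prove that the expected error is at most an absolute constant times $\omega(\sqrt{dT/N})$, where $\omega$ is the $L^2$ modulus of continuity of $\rho$ on a fixed bounded range. A corresponding deviation inequality holds. The rate is $\sqrt{dT/((1-u)N)}$ for the average value at risk at level $u$, and $(dT/N)^{\min\{1/2,1/q\}}$ for the $q$-regular risk measures of Bartl and Tangpi. Both rates are minimax optimal in the worst case over markets, the second also in the worst case over $q$-regular risk measures. Resampling with replacement, or giving each period its own part of the sample, can leave an error of order one at $N=T^2$.
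\end{abstract}

\maketitle

\section{Introduction}

A position that is held for several periods is normally hedged in each of them, and the capital it requires is the risk left after the best hedge. This number depends on the distribution of returns, which has to be inferred from data.

Throughout, a \emph{risk measure} is a convex, increasing and law--invariant functional $\rho\colon L^\infty\to\R$ on an atomless standard probability space, with $\rho(0)=0$ and $\rho(X+m)=\rho(X)+m$ for $m\in\R$. It is \emph{coherent} if it is also positively homogeneous. The basic example is the average value at risk
\[\AVaR_u(X)=\inf_{m\in\R}\Big(m+\frac{E[(X-m)_+]}{1-u}\Big),\qquad u\in[0,1).\]
We write $\rho^Q(f)$ for the risk of $f(Z)$ when $Z$ has law $Q$.

Bartl and Tangpi \cite{BT} studied the problem for one period. They call $\rho$ \emph{$q$-regular}, for $q\in(1,\infty)$, if $\sup_k\rho(X\wedge k)<\infty$ for Pareto variables $X$ of shape $q$. For such $\rho$, bounded measurable payoffs $F,G$ and a bounded set $\mathcal G\subset\R^e$, they showed that replacing $\mu$ by its empirical measure $\mu_N$ changes $\inf_{g\in\mathcal G}\rho^\mu(F+g\cdot G)$ by $O(N^{-1/(2q)})$. Their theorem needs no continuity of the payoffs, and the dimension of the underlying plays no role. We ask whether these two features survive when the hedge is dynamic.

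\begin{example}\label{ex:garch}
As in \cite[Example 1.2]{BT}, let the price increments of $e$ assets be $G_t=\sigma_t(Z_1,\dots,Z_{t-1})Z_t$. The volatility rule $\sigma_t$ is given, for instance by a GARCH model, and the innovations $Z_t$ are i.i.d.\ with unknown law $\mu$. This is the model behind filtered historical simulation \cite{BGV}. The hedged risk of a path-dependent claim $F$ is
\[\inf_{g}\ \rho\Big(F(Z_1,\dots,Z_T)+\sum_{t=1}^T g_t(Z_1,\dots,Z_{t-1})\cdot G_t\Big),\]
where the infimum is over admissible measurable functions $g_t$ of the past.
\end{example}

The proofs in \cite{BT} bound the error uniformly over all hedges. This is impossible for $T\geq2$. If $\mu$ has no atoms, a strategy can recognize the sample points and act on them in a way unrelated to what it does almost surely. Even the choice of estimator is unclear, since the obvious plug-in $\mu_N^{\otimes T}$ can fail for long horizons (Proposition \ref{prop:usual}). We use the following version of it.

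\begin{definition}[Shuffled plug-in estimator]\label{def:shuffle}
Let $S_1,\dots,S_N$ be i.i.d.\ with law $\mu$, where $N\geq T$. Put $Q:=\mu^{\otimes T}$ and
\[Q_N:=\frac{(N-T)!}{N!}\sum_{i_1,\dots,i_T\text{ distinct}}\delta_{(S_{i_1},\dots,S_{i_T})}.\]
If $\pi(Q)$ denotes the hedged risk under $Q$, its \emph{shuffled plug-in estimator} is $\pi(Q_N)$.
\end{definition}

In words, the observations form a deck of cards, and the market deals $T$ of them from the shuffled deck. For $T=1$ this is the estimator of \cite{BT}. The question is how large the deck must be for $\pi(Q_N)$ to be close to $\pi(Q)$.

\vspace{0.5em}
\emph{Our main result} concerns losses in $[0,1]$ that are convex in a $d$-dimensional portfolio, traded under compact convex constraints (Assumption \ref{ass:market}). In Example \ref{ex:garch} one has $d=e+1$. For every risk measure and every $\mu$ we prove
\begin{equation}\label{eq:intro}
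E^\ast\big[|\pi(Q_N)-\pi(Q)|\big]\leq C\,\omega\Big(\sqrt{\frac{dT}{N}}\Big).
\end{equation}
Here $C$ is an absolute constant, $\omega$ is the $L^2$ modulus of continuity of $\rho$ on $[0,2]$-valued losses, and $E^\ast$ is the outer expectation. The bound contains no logarithm and no Lipschitz constant. It does not depend on the size of the positions or on the space of innovations.

Note that $N/T$ is the number of independent paths contained in the data. So optimizing over all adapted strategies costs no more, in the worst case, than choosing one $d$-dimensional static hedge from $N/T$ paths. Lower bounds for all estimators show that the joint dependence on $d$, $T$ and $N$ is optimal for the average value at risk and for the class of $q$-regular risk measures.

The proof regards the optimizer under $Q_N$ as a trader who knows the composition of the deck and counts cards. We show that in a game that is fair under $Q$, such a trader gains at most $O(dT/N)$ in logarithmic utility. Convex duality reduces this to one period at a time, and in each period the remaining cards are independent of those already dealt. A truncated dual optimizer of $\rho$ then turns the hedging problem into a fair game.

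Our results concern the optimal \emph{value}. We do not construct a strategy for use out of sample, and we do not address the cost of computing $\pi(Q_N)$.

\subsection{Related literature}

The closest work is \cite{BT}. For one period, sharper results are known for particular risk measures. Bartl and Eckstein \cite{BE} treat the expected shortfall under heavy tails. Duchi and Namkoong \cite{DN} treat Cressie--Read divergence balls, where an exponent of the form $\min\{1/2,1/q\}$ already appears, and Li \cite{Li} treats general $\phi$-divergence balls.

For several periods, sample average approximation is usually analyzed with a separate sample for each stage and under Lipschitz conditions. See Shapiro \cite{Sh} for sample sizes and Milz and Shapiro \cite{MS} for limit theorems. Ch\'avez and Li \cite{CL} allow risk measures of the form $\min_\theta E[f_\theta(X)]$ with finite-dimensional $\theta$. For control problems with stage costs in $[0,1]$ they obtain a sample size of order $T^5/\varepsilon^2$, up to logarithms and problem constants. This is $T^3/\varepsilon^2$ once the total cost is normalized to $[0,1]$. In these works the law of the noise may change with time, whereas we rely on its being the same in all periods. Estimation in adapted Wasserstein distance \cite{BBBW} does not need independence across time, but its rates require continuity and deteriorate with the dimension and the horizon. Reppen and Soner \cite{RS} showed that flexible strategies trained on a fixed set of paths learn to anticipate the future.

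Several ingredients of the proof have known sources. The measure $Q_N$ is a $U$-statistic, and we use Hoeffding's block representation \cite{Ho}. Measuring inside information by additional logarithmic utility goes back to Pikovsky and Karatzas \cite{PK}; see also \cite{AIS}. Lemma \ref{lem:affine} is a form of the standard duality with shadow prices, or deflators \cite{KS}. Lemma \ref{lem:one} combines the shrinking argument for universal portfolios \cite{Co,BK} with a distribution-dependent prior in the spirit of Catoni \cite{Ca}. The lower bounds use Le Cam's method \cite{Ts} and a random coding argument.

\subsection{Organization of the rest of the paper}

Section \ref{sec:main} states the results. Section \ref{sec:insider} bounds the gain from knowing the sample, and Section \ref{sec:general} deduces the main theorem. Lower bounds are proved in Section \ref{sec:sharp} and the remaining statements in Section \ref{sec:aux}. The appendix lists the standard facts that we use.

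\section{Main results}\label{sec:main}

The innovations take values in a Polish space $\X$. We write $z^t=(z_1,\dots,z_t)$, with $z^0$ empty, and $Q[f]=\int f\,dQ$. A portfolio is a vector in $\R^d$, where $d\geq1$. A \emph{market} consists of a loss function $L\colon\X^T\times\R^d\to\R$ and of sets $K_t(z^{t-1})\subset\R^d\times\R^d$ for $t=1,\dots,T$. The relation $(c,a)\in K_t(z^{t-1})$ means that $c$ may be rebalanced to $a$ before $z_t$ is revealed. Let $A_t(z^{t-1})$ be the projection of $K_t(z^{t-1})$ onto the second factor.

\begin{assumption}\label{ass:market}
\hfill
\begin{enumerate}[(a)]
\item The sets $K_t(z^{t-1})$ are nonempty, convex and compact. They lie in a common ball and depend measurably on $z^{t-1}$. Moreover $K_1\subset\{0\}\times\R^d$.
\item For every $t\geq2$, every $z^{t-1}$ and every $c\in A_{t-1}(z^{t-2})$, there is an $a$ with $(c,a)\in K_t(z^{t-1})$.
\item $L$ is Borel. For every $z^T$, the restriction of $L(z^T,\cdot)$ to $A_T(z^{T-1})$ is convex and continuous, with values in $[0,1]$.
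\end{enumerate}
\end{assumption}

The radius in (a) enters none of our bounds. Losses in another interval, of length $s$, are covered by shifting them and passing to $L/s$ and $X\mapsto\rho(sX)/s$.

A \emph{strategy} is a sequence $a$ of Borel maps $a_t\colon\X^{t-1}\to\R^d$ such that $(a_{t-1},a_t)\in K_t$ everywhere, with $a_0=0$. Its loss is $L^a(z^T):=L(z^T,a_T(z^{T-1}))$. The hedged risk under a law $R$ on $\X^T$ is
\[\pi(R):=\inf_a\rho^R(L^a).\]

\begin{example}[Frictionless hedging]\label{ex:frictionless}
Let $F$ be bounded, let $G_t(z^t)\in\R^e$, and let $\mathcal G\ni0$ be a compact convex set of positions. A portfolio is a pair $(y,g)$, consisting of the trading loss so far and the current position. Given sets $B_t(z^{t-1})$ of admissible pairs, and with $B_0=\{0\}$ and $G_0=0$, put
\[K_t:=\big\{((y,g),(y',g'))\in B_{t-1}\times B_t: y'=y+g\cdot G_{t-1}\big\},\qquad L:=F+y+g\cdot G_T.\]
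Then $L^a=F+\sum_tg_t\cdot G_t$. A natural choice is to limit the accumulated profit and loss:
\[B_t(z^{t-1})=\{(y,g)\in[-1,1]\times\mathcal G:|y+g\cdot G_t(z^{t-1},z)|\leq1\text{ for all }z\in\X\}.\]
After rescaling, Assumption \ref{ass:market} holds whenever the $B_t$ are measurable. This is so in Example \ref{ex:garch}, where the constraint need only be checked on a countable dense set of points $z$.
\end{example}

\begin{example}[Shortfall risk with transaction costs]
Let $R_t(z^t)\in[0,\infty)^d$ be gross returns, let $a\in[0,b]^d$ be the amounts invested, and let $\kappa_i\in[0,1]$ be proportional costs. The first portfolio is bought from a given budget. Later, $c$ may be rebalanced to $a$ if
\[\sum_i\big(a^i+\kappa_i|a^i-c^iR^i_{t-1}|\big)\leq c\cdot R_{t-1}.\]
For a claim $0\leq F\leq1$, the loss $L=(F-a\cdot R_T)_+$ is the shortfall of efficient hedging \cite{FL}. Assumption \ref{ass:market} holds for every cap $b$, with no bound or moment condition on the returns.
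\end{example}

\subsection{Results for general convex risk measures}

\begin{definition}[Modulus]
For $h\geq0$ put
\[\omega(h):=\sup\big\{|\rho(X)-\rho(Y)|:0\leq X,Y\leq2,\ \|X-Y\|_{L^2}\leq h\big\}.\]
\end{definition}

Constant losses show that $\omega(h)\geq h\wedge2$. Subdividing the segment from $X$ to $Y$ shows that $\omega(kh)\leq k\omega(h)$ for $k\in\mathbb N$. We write $P^\ast$ for outer probability.

\begin{theorem}[Rates for general risk measures]\label{thm:main}
Let Assumption \ref{ass:market} hold, let $\rho$ be a risk measure, let $\mu$ be a law on $\X$, and let $N\geq T$.
\begin{enumerate}[(i)]
\item With an absolute constant $C$,
\[E^\ast\big[|\pi(Q_N)-\pi(Q)|\big]\leq C\,\omega\Big(\sqrt{\frac{dT}{N}}\Big).\]
\item For every $x\geq0$,
\[P^\ast\Big[|\pi(Q_N)-\pi(Q)|>120\,\omega\Big(\sqrt{\frac{(d+x)T}{N}}\Big)\Big]\leq8\exp(-x).\]
\end{enumerate}
\end{theorem}

In particular, if $\omega(0+)=0$, the error tends to zero with $dT/N$, uniformly over all such markets and all $\mu$.

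\begin{corollary}[Rates under $q$-regularity]\label{cor:q}
In the setting of Theorem \ref{thm:main}, let $\rho$ be $q$-regular. There are $c,C>0$, depending only on $\rho$ and $q$, such that for all $\varepsilon>0$
\begin{align*}
E^\ast\big[|\pi(Q_N)-\pi(Q)|\big]&\leq C\Big(\frac{dT}{N}\Big)^{\min\{1/2,1/q\}},\\
P^\ast\big[|\pi(Q_N)-\pi(Q)|\geq\varepsilon\big]&\leq8\exp\Big(d-c\,\frac NT\,\varepsilon^{\max\{2,q\}}\Big).
\end{align*}
\end{corollary}

For $T=1$ and convex sets of positions, this improves the exponent $1/(2q)$ of \cite[Theorem 2.2]{BT}. The question after \cite[Proposition 2.5]{BT}, whether the lower bound given there holds with exponent $1/(2q)$, therefore has a negative answer.

For a given market and risk measure, say that an error $\varepsilon$ is \emph{unavoidable at level $p$} if every measurable $\widetilde\pi\colon\X^N\to\R$ satisfies
\[P\big[|\widetilde\pi(S_1,\dots,S_N)-\pi(\mu^{\otimes T})|\geq\varepsilon\big]\geq p\quad\text{for some }\mu.\]
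All markets in the lower bounds satisfy Assumption \ref{ass:market}. They may depend on $N$.

\begin{theorem}[Sharpness of rates]\label{thm:sharp}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}[(i)]
\item For every $q\in(1,\infty)$ there is a coherent $q$-regular risk measure such that, for all $e,T,N\geq1$, the error
\[c\Big(1\wedge\frac{eT}{N}\Big)^{\min\{1/2,1/q\}}\]
is unavoidable at level $1/13$ in some frictionless market with $e$ instruments, so that $d=e+1$.
\item Let $\rho$ be any coherent risk measure, let $x\geq1$, and suppose that $h:=\sqrt{xT/N}\leq1/2$. Then the error $c\,\omega(h)/\sqrt{\log(1/h)}$ is unavoidable at level $\exp(-x)/4$ in some market without trading.
\end{enumerate}
\end{theorem}

By (ii), for fixed $d$, Theorem \ref{thm:main} is optimal for each individual coherent risk measure up to the square root of a logarithm.

The way in which the sample is used matters. The two usual alternatives to $Q_N$ are $\mu_N^{\otimes T}$ and, when $T$ divides $N$, the product $Q_N^{\rm split}$ of the empirical measures of $T$ disjoint blocks of size $N/T$.

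\begin{proposition}[The usual estimators]\label{prop:usual}
Let $N\geq T$.
\begin{enumerate}[(i)]
\item Under Assumption \ref{ass:market} and for $q$-regular $\rho$,
\[|\pi(\mu_N^{\otimes T})-\pi(Q_N)|\leq C\big(T(T-1)/N\big)^{1/q},\]
where $C$ depends only on $\rho$ and $q$.
\item For $\rho=E$ there are a market without trading and a law $\mu$ such that
\[\pi(\mu_N^{\otimes T})-\pi(Q)\geq1-\exp\big(-T(T-1)/(2N)\big).\]
\item Let $T$ be a square and let $N\geq T^2$ be a multiple of $T$. For $\rho=E$ there are a market with one instrument and a law $\mu$ such that $\pi(Q)-E[\pi(Q_N^{\rm split})]\geq cT/\sqrt N$, with an absolute constant $c>0$.
\end{enumerate}
\end{proposition}

At $N=T^2$ the errors in (ii) and (iii) are of order one, while the error of $\pi(Q_N)$ is $O(T^{-1/2})$.

\subsection{Results for AVaR, OCE, and SF risk measures}

Let $l$ be convex and increasing, with $l(0)=0$ and $1\in\partial l(0)$. The optimized certainty equivalent and the shortfall risk measure are
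\[\mathrm{OCE}(X)=\inf_m\big(E[l(X-m)]+m\big),\qquad\mathrm{SF}(X)=\inf\{m:E[l(X-m)]\leq0\}.\]
For SF we assume that $l$ is strictly increasing.

\begin{theorem}[Rates for AVaR, OCE, and SF]\label{thm:avar}
\hfill
\begin{enumerate}[(i)]
\item For $\rho=\AVaR_u$ one has $\omega(h)\leq h/\sqrt{1-u}$. Hence, in the setting of Theorem \ref{thm:main} and with an absolute constant $C$,
\[E^\ast\big[|\pi(Q_N)-\pi(Q)|\big]\leq C\sqrt{\frac{dT}{(1-u)N}}.\]
For OCE and SF one has $\omega(h)\leq C_lh$, where $C_l$ depends only on $l$.
\item For $\rho=\AVaR_u$ and all $e,T,N\geq1$, the error $\frac1{64}\big(1\wedge\sqrt{eT/((1-u)N)}\big)$ is unavoidable at level $1/13$ in some frictionless market with $e$ instruments.
\end{enumerate}
\end{theorem}

Thus, for small $\varepsilon$ and in the worst case over these markets, the number of observations needed to estimate the hedged average value at risk within $\varepsilon$ is of exact order $eT/((1-u)\varepsilon^2)$.

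\subsection{Utility maximization}

Expected utility corresponds to $\rho=E$, with $L$ the normalized disutility of terminal wealth. Theorem \ref{thm:main} then applies with $\omega(h)\leq h$. If the utility has curvature, the dimension enters only at second order.

\begin{proposition}[Utility maximization]\label{prop:utility}
Let Assumption \ref{ass:market} hold, let $\rho=E$ and $N\geq2T$. Suppose that, for some $\eta>0$ and all $z^T$, the function $\exp(-\eta L(z^T,\cdot))$ is concave on $A_T(z^{T-1})$. Then for every $x\geq0$
\[P^\ast\Big[|\pi(Q_N)-\pi(Q)|>\sqrt{\frac{xT}{N}}+\frac{24(d+x)T}{\eta N}\Big]\leq3\exp(-x).\]
\end{proposition}

For any loss $L$ as in Assumption \ref{ass:market}, the loss $\exp(L-1)$ satisfies this hypothesis with $\eta=1$. So the same bound, with the error multiplied by $3$, holds for the entropic risk measure $\log E[\exp(X)]$.

\section{The gain from knowing the sample}\label{sec:insider}

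Assumption \ref{ass:market} is in force in this section and the next. Call a Borel function $Y\colon\X^T\times\R^d\to\R$ a \emph{fair game} if the following two conditions hold.
\begin{enumerate}[(a)]
\item For some $\kappa>0$ and every $z^T$, the restriction of $Y(z^T,\cdot)$ to $A_T(z^{T-1})$ is concave and continuous, with values in $[\kappa,1/\kappa]$.
\item Every strategy $a$ satisfies $Q[Y^a]\leq1$, where $Y^a:=Y(\cdot,a_T)$.
\end{enumerate}
By Jensen's inequality, $Q[\log Y^a]\leq0$ for all $a$. We show that little more is possible under $Q_N$.

\begin{proposition}\label{prop:insider}
If $Y$ is a fair game and $N\geq2T$, then for every $x\geq0$
\[P^\ast\Big[\sup_aQ_N[\log Y^a]>\frac{24(d+x)T}{N}\Big]\leq\exp(-x).\]
\end{proposition}

We begin with one period.

\begin{lemma}\label{lem:one}
Let $\xi\colon\X\to\R^{d+1}$ be bounded and Borel. Let $\Theta\subset\R^{d+1}$ be nonempty, compact and convex, of affine dimension at most $d$. Suppose that $\theta\cdot\xi>0$ and $\mu[\theta\cdot\xi]=1$ for all $\theta\in\Theta$. Then, for every $n\geq1$,
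\[E[\exp(\Lambda/12)]\leq2^d,\qquad\text{where }\Lambda:=\max_{\theta\in\Theta}\sum_{i=1}^n\log(\theta\cdot\xi(S_i)).\]
\end{lemma}

\begin{proof}
Put $y_\theta:=(1+\theta\cdot\xi)/2$, so that $y_\theta\geq1/2$ and $\mu[y_\theta]=1$. Define
\[\ell(\theta):=\sum_{i=1}^n\log y_\theta(S_i),\qquad H(\theta):=\tfrac12\mu\big[(\sqrt{y_\theta}-1)^2\big]=1-\mu[\sqrt{y_\theta}].\]
The function $\ell$ is concave. Since $\theta\cdot\xi\leq y_\theta^2$, we have $\Lambda\leq2\ell^\ast$, where $\ell^\ast:=\max_\Theta\ell$.

For $s\geq2^{-1/2}$,
\[s^{-1/4}-1+\tfrac18(s^2-1)\leq\tfrac12(s-1)^2.\]
Indeed, the left side and its derivative vanish at $s=1$, and its second derivative is at most $\frac5{16}2^{9/8}+\frac14<1$. Taking $s=\sqrt{y_\theta}$ gives $\mu[y_\theta^{-1/8}]\leq1+H(\theta)$. By independence,
\begin{equation}\label{eq:moments}
E[\exp(\ell(\theta)/2)]\leq\exp(-nH(\theta)),\qquad E[\exp(-\ell(\theta)/8)]\leq\exp(nH(\theta)).
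\end{equation}

The following integrals are over $\Theta$, with respect to Lebesgue measure on its affine hull, or a unit mass if $\Theta$ is a point. Set
\[J:=\int\exp(-nH),\qquad I_1:=\int\exp(\ell/2),\qquad I_2:=\int\exp(-\ell/8-2nH).\]
By \eqref{eq:moments}, $E[I_1]\leq J$ and $E[I_2]\leq J$.

Let $\theta^\ast$ maximize $\ell$. The map $\theta\mapsto\frac34\theta^\ast+\frac14\theta$ sends $\Theta$ into itself and multiplies volume by at least $4^{-d}$. Concavity of $\ell$, followed by the Cauchy--Schwarz inequality, gives
\[I_1\geq4^{-d}\exp(3\ell^\ast/8)\int\exp(\ell/8)\geq4^{-d}\exp(3\ell^\ast/8)\,\frac{J^2}{I_2}.\]
Hence
\[E[\exp(3\Lambda/32)]\leq E[\exp(3\ell^\ast/16)]\leq2^dJ^{-1}E\big[\sqrt{I_1I_2}\big]\leq2^d.\]
As $1/12<3/32$, the claim follows from Jensen's inequality.
\end{proof}

To apply this in every period, we replace the value functions of the game by affine majorants. For a function $f$ of $z^t$ and possibly further variables, write $\bar f$ for its $\mu$-integral in $z_t$.

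\begin{lemma}\label{lem:affine}
Let $Y$ be a fair game and $\varepsilon>0$. There are bounded Borel functions $\alpha_t\colon\X^t\to\R$ and $\beta_t\colon\X^t\to\R^d$, for $t=0,\dots,T$ and with $\beta_0=0$, such that $V_t(z^t,a):=\alpha_t(z^t)+\beta_t(z^t)\cdot a$ satisfies the following for every $z^T$.
\begin{enumerate}[(i)]
\item $V_0\leq1+\varepsilon$.
\item $\bar V_t(z^{t-1},a)\leq V_{t-1}(z^{t-1},c)$ for $t\geq1$ and $(c,a)\in K_t(z^{t-1})$.
\item $Y(z^T,a)\leq V_T(z^T,a)$ for $a\in A_T(z^{T-1})$.
\item $V_t(z^t,a)\geq\kappa$ for $t\geq1$ and $a\in A_t(z^{t-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of tuples $(c_1,a_1,\dots,c_T,a_T,c_{T+1})$ in $L^2(Q)$ of the following kind. The pair $(c_t,a_t)$ is a function of $z^{t-1}$ that lies in $K_t$ almost surely, and $c_{T+1}$ is a function of $z^T$ that lies in $A_T$ almost surely. The set $\mathcal C$ is convex, bounded and closed, hence weakly compact. For bounded Borel $\beta_t\colon\X^t\to\R^d$ define
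\[\Phi:=Q\Big[Y(\cdot,c_{T+1})+\sum_{t=1}^T\beta_t\cdot(a_t-c_{t+1})\Big].\]
This is affine in $\beta$. On $\mathcal C$ it is concave and norm continuous, hence weakly upper semicontinuous.

The infimum of $\Phi$ over $\beta$ is $-\infty$ unless $c_{t+1}=a_t$ almost surely for all $t$. In that case $a$ agrees almost surely with a strategy (Appendix \ref{app:selection}), and $\Phi\leq1$. By the minimax theorem (Appendix \ref{app:minimax}) we can choose $\beta$ with $\max_{\mathcal C}\Phi\leq1+\varepsilon$.

Put $\beta_0=0$ and define the bounded Borel functions
\begin{align*}
r_t(z^{t-1})&:=\max_{(c,a)\in K_t(z^{t-1})}\big(\bar\beta_t(z^{t-1})\cdot a-\beta_{t-1}(z^{t-1})\cdot c\big),\qquad1\leq t\leq T,\\
r_{T+1}(z^T)&:=\max_{c\in A_T(z^{T-1})}\big(Y(z^T,c)-\beta_T(z^T)\cdot c\big).
\end{align*}
We have $Q[\beta_t\cdot a_t]=Q[\bar\beta_t\cdot a_t]$, and the constraints in $\mathcal C$ do not link different periods. Measurable selection therefore gives $\max_{\mathcal C}\Phi=\sum_{t=1}^{T+1}Q[r_t]$.

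Set $\alpha_T:=r_{T+1}$ and $\alpha_{t-1}:=r_t+\bar\alpha_t$. Then $V_0=\sum_tQ[r_t]$, which is (i). Properties (ii) and (iii) hold by the definition of the $r_t$. Property (iv) follows from (iii) for $t=T$. For smaller $t$ it follows by backward induction from (ii) and Assumption \ref{ass:market}(b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:insider}]
Take the functions $V_t$ of Lemma \ref{lem:affine} with $\varepsilon:=24(1-\log2)dT/N$. They do not depend on the sample.

(a) Put $n_t:=N-t+1$. For $z^{t-1}\in\X^{t-1}$ and $s\in\X^{n_t}$ define the Borel function
\[\Lambda_t(z^{t-1},s):=\max_{a\in A_t(z^{t-1})}\sum_{j=1}^{n_t}\log\frac{V_t((z^{t-1},s_j),a)}{\bar V_t(z^{t-1},a)}.\]
For fixed $z^{t-1}$, this is the statistic of Lemma \ref{lem:one} with
\[\xi=(\alpha_t,\beta_t)(z^{t-1},\cdot),\qquad\Theta=\big\{(1,a)/\bar V_t(z^{t-1},a):a\in A_t(z^{t-1})\big\}.\]
The set $\Theta$ is compact by Lemma \ref{lem:affine}(iv). It is the intersection of the convex cone generated by $\{1\}\times A_t(z^{t-1})$ with the hyperplane $\{\theta:\theta\cdot\mu[\xi]=1\}$. So it is convex, of dimension at most $d$.

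Let $i=(i_1,\dots,i_{t-1})$ be a tuple of distinct indices. Denote by $\Lambda_{t,i}$ the value of $\Lambda_t$ when $z^{t-1}=(S_{i_1},\dots,S_{i_{t-1}})$ and $s$ lists the other observations. These two arguments are independent, so
\begin{equation}\label{eq:node}
E[\exp(\Lambda_{t,i}/12)]\leq2^d.
\end{equation}

(b) For every strategy $a$, Lemma \ref{lem:affine} gives the pointwise bound
\[\log Y^a\leq\log V_0+\sum_{t=1}^T\log\frac{V_t(z^t,a_t)}{V_{t-1}(z^{t-1},a_{t-1})}\leq\varepsilon+\sum_{t=1}^T\log\frac{V_t(z^t,a_t)}{\bar V_t(z^{t-1},a_t)}.\]
Average this over the tuples in Definition \ref{def:shuffle}. Once $i_1,\dots,i_{t-1}$ are fixed, so is $a_t$, and $i_t$ is uniform on the other $n_t$ indices. Thus, for every realization of the sample,
\[\sup_aQ_N[\log Y^a]\leq\varepsilon+I,\qquad I:=\sum_{t=1}^T\frac1{n_t}\operatorname*{avg}_i\Lambda_{t,i}.\]

(c) Let $\lambda:=\sum_t1/n_t\leq2T/N$. Then $I/\lambda$ is a convex combination of the $\Lambda_{t,i}$ with deterministic weights. By \eqref{eq:node} and convexity, $E[\exp(I/(12\lambda))]\leq2^d$. Markov's inequality gives $I\leq24(d\log2+x)T/N$ with probability at least $1-\exp(-x)$. Adding $\varepsilon$ proves the claim.
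\end{proof}

\section{General law--invariant risk measures}\label{sec:general}

By law invariance, we may regard $\rho$ as defined on $\X^T\times[0,1]$ with the product of $Q$ and Lebesgue measure. We write $\mathbb P$ and $\mathbb E$ for probability and expectation on this space, and keep $P$ and $E$ for the sample.

A law--invariant convex risk measure has the Fatou property \cite{JST}. Hence, by \cite[Chapter 4]{FS},
\begin{equation}\label{eq:dual}
\rho(X)=\sup_{D\in\mathcal D}\big(\mathbb E[DX]-\rho^\ast(D)\big),\qquad\rho^\ast(D):=\sup_{X\in L^\infty}\big(\mathbb E[DX]-\rho(X)\big),
\end{equation}
where $\mathcal D$ is the convex set of probability densities with $\rho^\ast(D)<\infty$. For $D\in\mathcal D$ and $p\in[0,1]$ put
\begin{equation}\label{eq:gamma}
\gamma_D(p):=\sup_{\mathbb P(B)=p}\mathbb E[D1_B]=\inf_{m\geq0}\big(mp+\mathbb E[(D-m)_+]\big).
\end{equation}
Both expressions equal the integral of the quantile function of $D$ over $[1-p,1]$. In particular $\gamma_D$ is concave and increasing, and $\gamma_D(0)=0$.

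Let $X$ be a $[0,1]$-valued random variable on any probability space, with survival function $\sigma$. Applying \eqref{eq:dual} to a copy of $X$ that is comonotone with $D$ gives
\begin{equation}\label{eq:HL}
\int_0^1\gamma_D(\sigma(s))\,ds-\rho^\ast(D)\leq\rho(X).
\end{equation}

The first lemma transfers the modulus of $\rho$ to almost optimal densities.

\begin{lemma}\label{lem:subgradient}
Let $0\leq X\leq1$ and $D\in\mathcal D$ satisfy $\mathbb E[DX]-\rho^\ast(D)\geq\rho(X)-\varepsilon$. Then, for all $h>0$ and $0\leq U\leq1$,
\[\mathbb E[DU]\leq(\omega(h)+\varepsilon)\max\{1,\|U\|_{L^2}/h\}.\]
\end{lemma}

\begin{proof}
If $\|U\|_{L^2}\leq h$, then \eqref{eq:dual} gives
\[\mathbb E[DU]\leq\rho(X+U)+\rho^\ast(D)-\mathbb E[DX]\leq\rho(X+U)-\rho(X)+\varepsilon\leq\omega(h)+\varepsilon.\]
Otherwise, apply this to $hU/\|U\|_{L^2}$.
\end{proof}

The second lemma contains the estimates that involve no trading.

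\begin{lemma}\label{lem:ustat}
Let $N\geq T$, $x\geq0$ and $h\geq\sqrt{xT/N}$. Let $X,U\colon\X^T\to[0,1]$ be Borel with $Q[U^2]\leq h^2$. With probability at least $1-7\exp(-x)$,
\begin{align}
Q_N[U^2]&\leq4h^2,\label{eq:u1}\\
\Delta:=\sup_{m\geq0}(Q_N-Q)[(U-m)_+]&\leq6h^2,\label{eq:u2}\\
\zeta:=\int_0^1\Big(\sqrt{Q_N(X>s)}-\sqrt{Q(X>s)}\Big)_+ds&\leq\sqrt2\,h.\label{eq:u3}
\end{align}
\end{lemma}

\begin{proof}
Put $n:=\lfloor N/T\rfloor\geq N/(2T)$, so that $x/n\leq2h^2$. By Markov's inequality it suffices to show
\begin{gather*}
E[\exp(nQ_N[U^2])]\leq\exp(2nh^2),\qquad E[\exp(n\Delta/2)]\leq4\exp(nh^2),\\
E[\exp(n\zeta^2)]\leq2.
\end{gather*}
When bounding the expectation of a convex function of $Q_N$, we may replace $Q_N$ by the empirical measure of $n$ independent paths (Appendix \ref{app:ustat}). The first bound then follows from $\exp(s)\leq1+2s$ on $[0,1]$.

For the second, let $U_1,\dots,U_n$ be independent copies of $U$, and let $\epsilon_i$ be independent random signs. Symmetrization gives
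\[E[\exp(n\Delta/2)]\leq E\Big[\exp\Big(\sup_{m\geq0}\sum_i\epsilon_i(U_i-m)_+\Big)\Big].\]
Condition on the $U_i$ and arrange them in decreasing order. Then $(U_i-m)_+=c_iU_i$ with $1\geq c_1\geq\dots\geq c_n\geq0$. By summation by parts, the supremum is at most $\max_{0\leq k\leq n}W_k$, where $W_k:=\sum_{i\leq k}\epsilon_iU_i$. Doob's $L^2$ inequality for the submartingale $\exp(W_k/2)$ bounds the conditional expectation by $4\prod_i\cosh U_i\leq4\prod_i(1+U_i^2)$. Taking expectations gives the second bound.

For the third, fix $p\in[0,1]$. The function $\psi_p(y):=(\sqrt y-\sqrt p)_+^2$ is convex. If $B$ is binomial with parameters $n$ and $p$, Okamoto's inequality (Appendix \ref{app:ustat}) yields
\[E[\exp(n\psi_p(B/n))]\leq1+\int_0^\infty n\exp(nr)\exp(-2nr)\,dr=2.\]
By Jensen's inequality,
\[\exp(n\zeta^2)\leq\int_0^1\exp\big(n\psi_{Q(X>s)}(Q_N(X>s))\big)\,ds,\]
and the right side has expectation at most $2$.
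\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows by integrating (ii), because
\[\omega\big(\sqrt{(d+x)T/N}\big)\leq(1+\sqrt{1+x})\,\omega\big(\sqrt{dT/N}\big).\]
For (ii), put $h:=\sqrt{(d+x)T/N}$. Both $\pi(Q)$ and $\pi(Q_N)$ lie in $[0,1]$, and $\omega(h)\geq h\wedge2$. So we may assume $h\leq1/2$, and then $N\geq4T$.

(a) \emph{A dual optimizer.} The strategies form a weakly compact convex subset of $L^2(Q)$ (Appendix \ref{app:selection}). The function $\mathbb E[DL^a]-\rho^\ast(D)$ is concave in $D\in\mathcal D$. In $a$ it is convex and norm continuous, hence weakly lower semicontinuous. By \eqref{eq:dual} and the minimax theorem, there are a strategy $a^\ast$ with $\rho^Q(L^{a^\ast})=\pi(Q)$ and a density $D\in\mathcal D$ with
\begin{equation}\label{eq:saddle}
\inf_a\mathbb E[DL^a]-\rho^\ast(D)\geq\pi(Q)-\omega(h).
\end{equation}
Put $X:=L^{a^\ast}$. Then Lemma \ref{lem:subgradient} applies to $X$ and $D$ with $\varepsilon=\omega(h)$.

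(b) \emph{Truncation.} Let $D_0\colon\X^T\to[0,\infty)$ be a Borel version of the conditional expectation of $D$ given $z^T$. Define
\[w:=2\omega(h),\qquad M:=w/h^2,\qquad U:=\min\{1,D_0/M\}.\]
By Lemma \ref{lem:subgradient},
\[M\|U\|_{L^2}^2\leq Q[D_0U]=\mathbb E[DU]\leq Mh\max\{h,\|U\|_{L^2}\}.\]
It follows that $\|U\|_{L^2}\leq h$, and then that $Q[D_0U]\leq w$. Moreover $0\leq D_0-MU\leq D_0U$. So \eqref{eq:saddle} shows that $v:=\inf_aQ[UL^a]\in[0,h]$ satisfies
\begin{equation}\label{eq:v}
Mv-\rho^\ast(D)\geq\pi(Q)-\omega(h)-w.
\end{equation}

The function $Y:=1+(v-UL)/2$ is a fair game with values in $[1/2,3/2]$. None of $X$, $U$, $Y$ depends on the sample. By Proposition \ref{prop:insider} and Lemma \ref{lem:ustat}, there is an event of probability at least $1-8\exp(-x)$ on which \eqref{eq:u1}--\eqref{eq:u3} hold and $\sup_aQ_N[\log Y^a]\leq24h^2$. Fix a sample in this event.

(c) \emph{The lower bound on $\pi(Q_N)$.} Let $a$ be any strategy. We have $\log(1+s)\geq s-s^2$ for $s\geq-1/2$, and $(v-UL^a)^2\leq v^2+U^2$. Together with \eqref{eq:u1}, this gives
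\begin{equation}\label{eq:linear}
v-Q_N[UL^a]\leq48h^2+\tfrac12\big(v^2+Q_N[U^2]\big)\leq51h^2.
\end{equation}
For a Borel set $B\subset\X^T$ and $m\geq0$,
\[MQ_N[U1_B]\leq mQ_N(B)+Q_N[(MU-m)_+]\leq mQ_N(B)+\mathbb E[(D-m)_+]+6w.\]
The last step uses \eqref{eq:u2}, the bound $MU\leq D_0$, and Jensen's inequality. By \eqref{eq:gamma}, therefore, $MQ_N[U1_B]\leq\gamma_D(Q_N(B))+6w$. Take $B=\{L^a>s\}$, integrate over $s\in[0,1]$ and apply \eqref{eq:HL}. This gives
\[MQ_N[UL^a]\leq\rho^{Q_N}(L^a)+\rho^\ast(D)+6w.\]
Combining this with \eqref{eq:linear} and \eqref{eq:v}, and taking the infimum over $a$, we obtain
\[\pi(Q_N)\geq Mv-\rho^\ast(D)-57w\geq\pi(Q)-117\,\omega(h).\]

(d) \emph{The upper bound on $\pi(Q_N)$.} We use the strategy $a^\ast$. Write $\sigma(s):=Q(X>s)$ and $\sigma_N(s):=Q_N(X>s)$. Let $X'$ be a random variable with survival function $\sigma_N$ under $\mathbb P$. For $\varepsilon>0$ choose $D'\in\mathcal D$ with $\mathbb E[D'X']-\rho^\ast(D')\geq\rho(X')-\varepsilon$, and put $\gamma:=\gamma_{D'}$. Since $\mathbb E[D'X']\leq\int_0^1\gamma(\sigma_N(s))\,ds$, inequality \eqref{eq:HL} gives
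\[\pi(Q_N)-\pi(Q)\leq\rho(X')-\rho^Q(X)\leq\varepsilon+\int_0^1\big(\gamma(\sigma_N(s))-\gamma(\sigma(s))\big)\,ds.\]
Lemma \ref{lem:subgradient}, applied to indicators, shows that $\gamma(b^2)\leq(\omega(h)+\varepsilon)(1+b/h)$. By concavity of $\gamma$, for $0\leq c<b\leq1$,
\[\gamma(b^2)-\gamma(c^2)\leq\gamma(b^2)\Big(1-\frac{c^2}{b^2}\Big)\leq2\gamma(b^2)\frac{b-c}b\leq2(\omega(h)+\varepsilon)\Big(1+\frac{b-c}h\Big).\]
Where $\sigma_N\leq\sigma$, the integrand above is nonpositive. Letting $\varepsilon\to0$ and using \eqref{eq:u3}, we conclude that
\[\pi(Q_N)-\pi(Q)\leq2\omega(h)(1+\zeta/h)\leq5\,\omega(h).\qedhere\]
\end{proof}

\section{Sharpness of rates}\label{sec:sharp}

We need a market in which the factors $e$ and $T$ appear together. The factor $T$ will come from a shock that is rare in each period. The factor $e$ will come from the difficulty of deciding whether the direction of the shock is an admissible position.

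Let $\X:=\{0\}\cup(\{1,\dots,e\}\times\{-1,1\})$. For $r,\delta\in(0,1]$ and $\theta\in[-1,1]^e$ define
\[\mu_\theta(0):=1-r,\qquad\mu_\theta(j,s):=\frac{r(1+\delta s\theta_j)}{2e}.\]

\begin{lemma}\label{lem:code}
If $Nr\delta^2\leq e/16$, there are disjoint nonempty sets $\mathcal P_+,\mathcal P_-\subset\{-1,1\}^e$ with the following properties.
\begin{enumerate}[(i)]
\item $\theta\cdot\theta'\leq e/2$ for all $\theta\in\mathcal P_+$ and $\theta'\in\mathcal P_-$.
\item Every test between $\mathcal P_+$ and $\mathcal P_-$ based on $N$ observations from $\mu_\theta$ errs with probability at least $1/13$ for some $\theta\in\mathcal P_+\cup\mathcal P_-$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal P\subset\{-1,1\}^e$ be maximal among the sets that contain $\pm(1,\dots,1)$ and whose distinct elements have inner product at most $e/2$. Every point of the cube has inner product greater than $e/2$ with some element of $\mathcal P$. By Hoeffding's inequality, each element accounts in this way for at most a fraction $\exp(-e/8)$ of the cube. Hence $|\mathcal P|\geq\max\{2,\exp(e/8)\}$.

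Let $f_\theta$ be the density of $\mu_\theta^{\otimes N}$ with respect to $\mu_0^{\otimes N}$, and take all norms with respect to the latter measure. For $\theta\in\mathcal P$,
\[\|f_\theta\|_{L^2}^2=(1+r\delta^2)^N\leq\exp(e/16)\leq|\mathcal P|^{1/2}.\]
With independent random signs $\epsilon_\theta$, the function $f:=|\mathcal P|^{-1}\sum_\theta\epsilon_\theta f_\theta$ therefore has expected squared $L^2$ norm at most $|\mathcal P|^{-1/2}$. Fix signs for which $\|f\|_{L^1}\leq|\mathcal P|^{-1/4}\leq2^{-1/4}$, and let $\mathcal P_\pm:=\{\theta:\epsilon_\theta=\pm1\}$. Both sets are nonempty, since otherwise $\|f\|_{L^1}=1$.

The error probability of a test $\psi\colon\X^N\to\{-1,1\}$, averaged over $\theta\in\mathcal P$, is
\[\frac12-\frac12\int\psi f\,d\mu_0^{\otimes N}\geq\frac{1-2^{-1/4}}2>\frac1{13}.\qedhere\]
\end{proof}

We now define a market of the form in Example \ref{ex:frictionless}. Let $\tau$ be the first $t$ with $z_t\neq0$, and put
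\[F:=\tfrac121_{\{\tau\leq T\}},\qquad\mathcal G:=\mathrm{conv}(\mathcal P_+\cup\{0\}).\]
If $\tau=t$ and $z_t=(j,s)$, let $G_t$ be $-s/2$ times the $j$-th unit vector. Otherwise let $G_t=0$. The admissible set $B_t$ is $\{0\}\times\mathcal G$ if $\tau\geq t$, and $[-\frac12,\frac12]\times\mathcal G$ if $\tau<t$. Assumption \ref{ass:market} holds with $d=e+1$.

The loss of a strategy vanishes on $\{\tau>T\}$. On $\{\tau=t,\ z_t=(j,s)\}$ it equals $(1-sg_{t,j})/2$, where $g_t\in\mathcal G$ is the position held after $t-1$ periods without a shock. Put $p:=1-(1-r)^T$, the probability of $\{\tau\leq T\}$. Under $Q_\theta:=\mu_\theta^{\otimes T}$,
\[Q_\theta[L^a]=\frac p2\Big(1-\frac{\delta\,g\cdot\theta}e\Big),\]
where $g\in\mathcal G$ is a weighted average of the $g_t$. For $\theta\in\mathcal P_+$ we may take $g_t=\theta$ for all $t$. For $\theta\in\mathcal P_-$ every $g\in\mathcal G$ has $g\cdot\theta\leq e/2$. Therefore
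\begin{equation}\label{eq:gap}
\inf_aQ_\theta[L^a]\ \begin{cases}=p(1-\delta)/2&\text{if }\theta\in\mathcal P_+,\\ \geq p(1-\delta/2)/2&\text{if }\theta\in\mathcal P_-.\end{cases}
\end{equation}

We shall use three simple facts. First, $rT/2\leq p\leq rT$ if $rT\leq1$. Second, $L^a$ is nonnegative and vanishes off a set of probability $p$, so
\begin{equation}\label{eq:avarlinear}
\AVaR_u^{Q_\theta}(L^a)=\frac{Q_\theta[L^a]}{1-u}\qquad\text{if }p\leq1-u.
\end{equation}
Third, suppose that every value of $\pi(Q_\theta)$ on $\mathcal P_-$ exceeds every value on $\mathcal P_+$ by at least $2\varepsilon$. Comparing an estimator with the midpoint gives a test, so by Lemma \ref{lem:code} the error $\varepsilon$ is unavoidable at level $1/13$.

\begin{proof}[Proof of Theorem \ref{thm:avar}(ii)]
Take $r=(1-u)/T$ and $\delta=1\wedge\sqrt{e/(16Nr)}$. By \eqref{eq:gap} and \eqref{eq:avarlinear}, the values are separated by $p\delta/(4(1-u))\geq\delta/8$. So the error $\delta/16$ is unavoidable, which implies the claim.
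\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) For $q\leq2$, take $\rho=E=\AVaR_0$ and apply Theorem \ref{thm:avar}(ii). For $q>2$ we use the coherent risk measure from \cite[Section 6]{BT},
\[\rho(X):=\sup_{0<s\leq1}\Big((1-s^{1/q})E[X]+s^{1/q}\AVaR_{1-s}(X)\Big).\]
It is $q$-regular, because a Pareto variable of scale $1$ and shape $q$ has $\AVaR_{1-s}$ equal to $\frac q{q-1}s^{-1/q}$.

Take $\delta=1$ and $r=\min\{1/T,e/(16N)\}$. For $\theta\in\mathcal P_+$, the position $\theta$ has zero loss almost surely, so $\pi(Q_\theta)=0$. For $\theta\in\mathcal P_-$, choose $s=p$ and use \eqref{eq:gap} and \eqref{eq:avarlinear} to get $\pi(Q_\theta)\geq p^{1/q}/4$. Since $p\geq(1\wedge eT/N)/32$, the claim follows.

(ii) Let $\X=\{0,1\}$ and $L=\max_tz_t$, with no trading. Write $\varphi(p)$ for the risk of the indicator of an event of probability $p$. If $\mu$ is Bernoulli with parameter $r$, then $\pi(Q)=\varphi(p)$ with $p=1-(1-r)^T$. Define
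\[m:=\sup\big\{\varphi(p_1)-\varphi(p_0):0\leq p_0\leq p_1\leq\tfrac12,\ \sqrt{p_1}-\sqrt{p_0}\leq h/4\big\}.\]
Choose such a pair with $\varphi(p_1)-\varphi(p_0)\geq m/2$, and let $r_0,r_1\leq1/2$ be the corresponding parameters.

For $p\leq1/2$ we have $dr/dp\leq2/T$ and $p\leq Tr$. Hence $d\sqrt r/d\sqrt p\leq2/\sqrt T$, and
\[\big|\sqrt{1-r_1}-\sqrt{1-r_0}\big|\leq\big|\sqrt{r_1}-\sqrt{r_0}\big|\leq\frac h{2\sqrt T}.\]
So the Hellinger affinity of the two Bernoulli laws is at least $1-x/(4N)$. By Le Cam's inequality \cite[Lemma 2.3]{Ts}, the two error probabilities of any test sum to at least half the squared affinity of the product measures. This is at least
\[\tfrac12\big(1-x/(4N)\big)^{2N}\geq\tfrac12\exp(-x).\]
Thus the error $m/4$ is unavoidable at level $\exp(-x)/4$.

It remains to compare $m$ with $\omega(h)$. Telescoping gives $\varphi(p)\leq m(1+4\sqrt p/h)$ for $p\leq1/2$. Subadditivity gives $1\leq2\varphi(1/2)$. Hence $\varphi(p)\leq2m(1+4\sqrt p/h)$ for all $p$.

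Let $X,Y$ be as in the definition of $\omega(h)$, and let $\sigma$ be the survival function of $|X-Y|$. By coherence,
\[|\rho(X)-\rho(Y)|\leq\rho(|X-Y|)\leq\int_0^2\varphi(\sigma(s))\,ds\leq4m+\frac{8m}h\int_0^2\sqrt{\sigma(s)}\,ds.\]
We have $\int_0^22s\sigma(s)\,ds\leq h^2$. Splitting the last integral at $s=h$ and using the Cauchy--Schwarz inequality bounds it by $h+h\sqrt{\log(2/h)/2}$. Therefore $\omega(h)\leq Cm\sqrt{\log(1/h)}$ with an absolute constant $C$.
\end{proof}

\section{Additional proofs}\label{sec:aux}

\subsection{The proofs of Corollary \ref{cor:q} and Theorem \ref{thm:avar}(i)}

Let $\rho$ be $q$-regular. Put $C_0:=2+\sup_k\rho(X^\ast\wedge k)$, where $X^\ast$ is Pareto of scale $1$ and shape $q$. We claim that
\begin{equation}\label{eq:Lq}
|\rho(X)-\rho(Y)|\leq C_0\|X-Y\|_{L^q}\qquad\text{for }0\leq X,Y\leq2.
\end{equation}
Let $U:=|X-Y|$ and $\lambda:=\|U\|_{L^q}$. We may assume $0<\lambda<1$. By Markov's inequality, the bounded variable $U/\lambda$ is stochastically dominated by $X^\ast\wedge k$ for large $k$. Hence
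\[\rho(Y)\leq\rho(X+U)\leq(1-\lambda)\rho(X)+\lambda\rho(X+U/\lambda)\leq\rho(X)+C_0\lambda.\]
By symmetry, \eqref{eq:Lq} follows.

For $q\leq2$ we have $\|U\|_{L^q}\leq\|U\|_{L^2}$, and for $q>2$ we have $\|U\|_{L^q}\leq2\|U\|_{L^2}^{2/q}$. So $\omega(h)\leq2C_0h^{\min\{1,2/q\}}$, which gives the moment bound of Corollary \ref{cor:q}. For the deviation inequality, take $x=cN\varepsilon^{\max\{2,q\}}/T-d$ in Theorem \ref{thm:main}(ii), with $c$ small enough. If this $x$ is negative, there is nothing to prove.

For the average value at risk, subadditivity and the Cauchy--Schwarz inequality in the quantile representation give
\[|\AVaR_u(X)-\AVaR_u(Y)|\leq\AVaR_u(U)\leq\|U\|_{L^2}/\sqrt{1-u}.\]
For OCE and SF, the variable $m$ can be restricted to $[0,2]$. Let $C_1$ be the Lipschitz constant of $l$ on $[-2,2]$. Then $|E[l(X-m)]-E[l(Y-m)]|\leq C_1\|U\|_{L^1}$ for these $m$, which settles OCE. For SF, the slope of $l$ on $[-2,2]$ is at least some $c_1>0$. The zeros of the two functions of $m$ therefore differ by at most $C_1\|U\|_{L^1}/c_1$. \qed

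\subsection{The proof of Proposition \ref{prop:usual}}

(i) Among $T$ independent uniform indices in $\{1,\dots,N\}$, a repetition occurs with probability at most $T(T-1)/(2N)$. So $\mu_N^{\otimes T}$ and $Q_N$ can be coupled to differ with at most this probability. Apply \eqref{eq:Lq} to the loss of each strategy.

(ii) Let $\mu$ have no atoms, and let $L$ be the indicator that two of $z_1,\dots,z_T$ coincide. Then $\pi(Q)=0$, whereas
\[\pi(\mu_N^{\otimes T})\geq1-\prod_{j<T}(1-j/N)\geq1-\exp\big(-T(T-1)/(2N)\big).\]

(iii) Write $T=k^2$ and let $\mu$ be uniform on $\X=\{-1,1\}$. In Example \ref{ex:frictionless} take $F=0$, $G_t=z_t/k$, $\mathcal G=[-1,1]$ and the profit and loss limit given there. Rescaling the loss to $[0,1]$ only changes $c$. Under $Q$ the trading loss is a martingale, so $\pi(Q)=0$.

Let $m_t$ be the mean of the $t$-th block and $b:=E[|m_t|]$. By Khintchine's inequality, $c\sqrt{T/N}\leq b\leq\sqrt{T/N}\leq1/k$. Hold the position $-\operatorname{sign}(m_t)$, with $\operatorname{sign}(0)=1$, until the first time $\tau$ at which the trading loss reaches $\pm1$. Afterwards hold nothing.

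When we average over both the sample and $Q_N^{\rm split}$, the trading loss is a stopped random walk with i.i.d.\ steps $\pm1/k$ of mean $-b/k$. Up to time $T/8$ its drift is at most $1/8$ in absolute value. By Kolmogorov's inequality, the centered walk stays in $(-\frac12,\frac12)$ up to that time with probability at least $1/2$. Hence $E[\tau\wedge T]\geq T/16$, and Wald's identity gives
\[E[\pi(Q_N^{\rm split})]\leq-\frac bk\,E[\tau\wedge T]\leq-\frac{bk}{16}\leq-\frac{cT}{16\sqrt N}.\]
This proves (iii). \qed

\subsection{The proof of Proposition \ref{prop:utility}}

Let $a^\ast$ be optimal under $Q$, and put $Y:=\exp(-\eta(L-L^{a^\ast}))$. For a strategy $a$ and $s\in(0,1]$, optimality and concavity give
\[0\geq Q\big[\log Y^{(1-s)a^\ast+sa}\big]\geq Q\big[\log(1+s(Y^a-1))\big].\]
Dividing by $s$ and letting $s\to0$ shows that $Q[Y^a]\leq1$. So $Y$ is a fair game. By Proposition \ref{prop:insider}, outside an event of probability at most $\exp(-x)$,
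\[0\leq Q_N[L^{a^\ast}]-\pi(Q_N)\leq\frac{24(d+x)T}{\eta N}.\]
By Hoeffding's inequality (Appendix \ref{app:ustat}), $|Q_N[L^{a^\ast}]-\pi(Q)|\leq\sqrt{xT/N}$ outside an event of probability at most $2\exp(-x)$. \qed

\appendix
\section{Supplementary results}

\subsection{Measurable selection}\label{app:selection}

A map from a Polish space to the closed subsets of $\R^k$ is \emph{measurable} if, for each open set, the points at which the map meets that set form a Borel set. Countable intersections of such maps are measurable, and so are their sections along Borel functions. A measurable map with nonempty values has a sequence of Borel selections that is dense in every value \cite[Chapter 14]{RW}. We use two consequences.

First, let $A$ be measurable with nonempty compact values, and let $f(z,a)$ be Borel and continuous in $a\in A(z)$. Then $\max_{a\in A(z)}f(z,a)$ is Borel. It is attained up to any $\varepsilon>0$ by a Borel selection, namely the first member of the dense sequence that is $\varepsilon$-optimal.

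Second, let $a$ be an adapted sequence with $(a_{t-1},a_t)\in K_t$ almost surely under $Q$. Then $a$ agrees almost surely with a strategy. Indeed, for $t=1,\dots,T$ in turn, redefine $a_t$ on the null set where the constraint fails, using a Borel selection of $\{b:(a_{t-1},b)\in K_t\}$. This set is nonempty by Assumption \ref{ass:market}. The same construction shows that strategies exist. Hence they form a nonempty closed, bounded and convex subset of $L^2(Q)$, which is weakly compact.

\subsection{The minimax theorem}\label{app:minimax}

Let $\mathcal C$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be a nonempty convex set. Suppose that $f\colon\mathcal C\times\mathcal B\to\R$ is convex and lower semicontinuous in the first variable and concave in the second. Then $\min_{\mathcal C}\sup_{\mathcal B}f=\sup_{\mathcal B}\min_{\mathcal C}f$; see \cite{Fan}.

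\subsection{Inequalities of Hoeffding and Okamoto}\label{app:ustat}

Let $n=\lfloor N/T\rfloor\geq1$. For a permutation of the sample, cut the first $nT$ observations into $n$ consecutive paths and form their empirical measure. It has the law of the empirical measure $Q'_n$ of $n$ independent paths with law $Q$. The average of these measures over all permutations is $Q_N$. By Jensen's inequality,
\[E[\Psi(Q_N)]\leq E[\Psi(Q'_n)]\]
for every nonnegative measurable convex function $\Psi$ of a finitely supported probability measure. This argument is from \cite[Section 5]{Ho}. It gives, in particular,
\[P\big[|Q_N[f]-Q[f]|>s\big]\leq2\exp(-2ns^2)\]
for Borel $f\colon\X^T\to[0,1]$ and $s\geq0$.

Finally, let $B$ be binomial with parameters $n$ and $p$. Okamoto's inequality \cite{Ok} states that
\[P\big[\sqrt{B/n}-\sqrt p\geq s\big]\leq\exp(-2ns^2)\qquad\text{for all }s\geq0.\]

\end{document}
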